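\documentclass{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\dgp}[2]{\Delta(\,#1\,|\,#2\,)}

\begin{document}
\title{A Short Proof of Submodularity\\ for Gramian Controllability Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greedy actuator placement is usually justified by submodularity of a metric of the controllability Gramian. Cortesi, Summers and Lygeros stated this property for the log determinant, the rank, and the negative trace of the inverse. We prove the first two statements in full generality from one inequality. In coordinates where the Gramian of the \emph{added} actuator is the identity, it is a product of scalar inequalities $x(1+y)\le y(1+x)$. The third statement is known to be false, so it cannot be proved. We refute it with a small integer example and prove a corrected version, with a factor that depends only on the added actuator.
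\end{abstract}

\section{Introduction}
In a large network only a few sites can be equipped with actuators, and the choice of sites determines how much energy it takes to steer the state. There are far too many choices to enumerate, so actuators are often selected one at a time. This comes with a guarantee when the objective is increasing and submodular \cite{nwf}.

The main result of Cortesi, Summers and Lygeros \cite{csl}, repeated in \cite{scl}, asserts submodularity of three functions of the Gramian $W_S$ of an actuator set $S$, namely $-\tr(W_S^{-1})$, $\log\det W_S$ and $\rk W_S$. The first assertion was disproved by Olshevsky \cite{olshevsky} and in the authors' own correction \cite{correction}. The other two are true and remain standard tools \cite{survey}.

Several proofs are known for the log determinant. In \cite{csl,scl}, the marginal gain is differentiated along a ray of matrices, the sign of a trace is determined, and the result is integrated. Sagnol \cite{sagnol} had used this method for a class of spectral functions, with the log determinant and the rank as limits, and he describes these two cases as classical. For summands of rank one, update formulas for the determinant and the inverse can be used \cite{sbv,am}. The shortest general proof that we know, and the closest to ours, has three steps. Sylvester's identity turns $\det(X+FF^\top)/\det X$ into $\det(I+F^\top X^{-1}F)$, inversion reverses the semidefinite order, and the determinant preserves it. See \cite{tohidi} for this route and \cite{matic} for related inequalities.

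The usual proof of the last of these steps compares eigenvalues and multiplies. We observe that, after a change of coordinates, this comparison alone gives the whole result. Sylvester's identity and the order reversal drop out, at the price of one appeal to continuity. The Gramians being compared are never inverted, so they may be singular, and the rank follows from the same inequality. All the ingredients are classical. We have not seen them arranged in this way, although so short an argument may be folklore. Our results are that
\begin{enumerate}
\item $\log\det W_S$ is submodular,
\item $\rk W_S$ is submodular,
\item $-\tr(W_S^{-1})$ is not submodular in general, but has diminishing gains up to an explicit factor when the added actuator has an invertible Gramian.
\end{enumerate}
The first two are proved from the spectral theorem, under the hypotheses of \cite{csl}, and are independent of the third.

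Section~II sets up the Gramian and its metrics. Section~III contains the proofs, and Section~IV shows by example that the factor in the third result cannot be a universal constant.

\section{Gramian Controllability Measures}
This section fixes the model, which is that of \cite{csl}. For real symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite, and $X\prec Y$ that it is positive definite.

\subsection{Linear System Model}
Let $A\in\mathbf{R}^{n\times n}$ be stable, let $B_0$ be a possibly empty matrix of installed actuators, and let $V\subset\mathbf{R}^n$ be a finite set of candidate columns. Appending the columns in $S\subseteq V$ to $B_0$ gives a matrix $B_S$ and a system $\dot x=Ax+B_Su$, with controllability Gramian
\[
W_S=\int_0^\infty e^{A\tau}B_SB_S^\top e^{A^\top\tau}\,d\tau .
\]
Write $G_a$ for the Gramian of the column $a$ alone. Since $B_SB_S^\top=B_0B_0^\top+\sum_{a\in S}aa^\top$,
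\begin{equation}\label{eq:add}
W_S=W_\emptyset+\sum_{a\in S}G_a,\qquad W_\emptyset\succeq0,\quad G_a\succeq0 .
\end{equation}
Our positive results use only \eqref{eq:add}. They therefore also cover finite horizons, discrete time and observability Gramians.

\subsection{Scalar Metrics}
The rank of $W_S$ counts the independent directions in which the state can be steered. If $W_S\succ0$, reaching $x$ from the origin costs energy $x^\top W_S^{-1}x$. Thus $\sqrt{\det W_S}$ is proportional to the volume reachable with unit energy, and $\tr(W_S^{-1})/n$ is the mean cost of a target on the unit sphere.

\section{Submodularity in Actuator Placement}
We recall the definition and then treat the metrics in turn.

\subsection{Diminishing Gains}
For $f\colon2^V\to\mathbf{R}$, put $\dgp{a}{S}=f(S\cup\{a\})-f(S)$.

\begin{definition}
The function $f$ is submodular if $\dgp{a}{T}\le\dgp{a}{S}$ whenever $S\subseteq T\subseteq V$ and $a\in V\setminus T$.
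\end{definition}

Given such $S$, $T$ and $a$, we abbreviate
\begin{equation}\label{eq:xyz}
X=W_S,\qquad Y=W_T,\qquad Z=G_a .
\end{equation}
By \eqref{eq:add}, $0\preceq X\preceq Y$ and $Z\succeq0$, and adding $a$ changes $X$ and $Y$ into $X+Z$ and $Y+Z$.

\subsection{The log determinant}
\begin{theorem}\label{thm:det}
If $W_S$ is invertible for all $S\subseteq V$, then $f(S)=\log\det W_S$ is submodular.
\end{theorem}

This theorem and the next rest on one inequality.

\begin{lemma}\label{lem}
If $0\preceq X\preceq Y$ and $Z\succeq0$, then
\begin{equation}\label{eq:main}
\det X\,\det(Y+Z)\le\det Y\,\det(X+Z).
\end{equation}
\end{lemma}

\begin{proof}
Both sides are continuous in $Z$, so we may assume $Z\succ0$. Multiplying $X$, $Y$ and $Z$ on the left and right by $Z^{-1/2}$ preserves the hypotheses and divides both sides by $(\det Z)^2$, so we may assume $Z=I$. If $x_1\le\dots\le x_n$ and $y_1\le\dots\le y_n$ are the eigenvalues of $X$ and $Y$, then \eqref{eq:main} reads
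\[
\prod_{i=1}^n(x_i+x_iy_i)\le\prod_{i=1}^n(y_i+x_iy_i),
\]
which holds because $0\le x_i\le y_i$.
\end{proof}

The comparison $x_i\le y_i$ is Weyl's monotonicity principle, and for completeness we recall its textbook proof \cite{hj}. Choose orthonormal eigenbases of $X$ and $Y$. The eigenvectors for $x_i,\dots,x_n$ and those for $y_1,\dots,y_i$ span subspaces whose dimensions add up to $n+1$. These share a unit vector $v$, and $x_i\le v^\top Xv\le v^\top Yv\le y_i$.

\textit{Proof of Theorem~\ref{thm:det}:} Apply Lemma~\ref{lem} to \eqref{eq:xyz} and take logarithms. \hfill$\blacksquare$

The two variants stated in \cite{csl} follow as well.

\begin{corollary}
Under the same hypothesis, $\log\sqrt[n]{\det W_S}$ is submodular, and so is $\log\det(QW_SQ^\top)$ for every $Q\in\mathbf{R}^{m\times n}$ of rank $m$.
\end{corollary}

\begin{proof}
The first function is $f/n$. For the second, apply Lemma~\ref{lem} to $QXQ^\top$, $QYQ^\top$ and $QZQ^\top$. All four determinants are positive, so we can take logarithms.
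\end{proof}

\subsection{The rank}
Here no invertibility is assumed.

\begin{theorem}\label{thm:rank}
The function $f(S)=\rk W_S$ is submodular.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem} to $X+\varepsilon I$, $Y+\varepsilon I$ and $Z$, and let $\varepsilon\downarrow0$. For any $W\succeq0$, the product $\det(W+\varepsilon I)=\prod_i(\lambda_i(W)+\varepsilon)$ is asymptotic to a positive multiple of $\varepsilon^{\,n-\rk W}$. The smaller side of \eqref{eq:main} must vanish to at least the order of the larger side, which says that
\[
\rk X+\rk(Y+Z)\le\rk Y+\rk(X+Z).
\]
This is $\dgp{a}{T}\le\dgp{a}{S}$.
\end{proof}

\subsection{The trace of the inverse}
The argument in \cite{csl} for the remaining metric infers $Y^{-2}\preceq X^{-2}$ from $0\prec X\preceq Y$. This inference is invalid, and the conclusion fails too \cite{olshevsky,correction}. The example below borrows the choice $A=-\frac12I$ from \cite{olshevsky}, and uses a mirror pair of actuators to keep the arithmetic small.

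\begin{theorem}[\cite{olshevsky,correction}]\label{thm:false}
The function $f(S)=-\tr(W_S^{-1})$ need not be submodular, even if every $W_S$ is invertible.
\end{theorem}

\begin{proof}
Take $A=-\frac12I_2$, so that $W_S=B_SB_S^\top$. Let $B_0=\diag(1,2)$ and $V=\{b_+,b_-\}$, where $b_\pm=(1,\pm4)^\top$. The Gramians of $\emptyset$, $\{b_\pm\}$ and $V$ are
\[
\begin{bmatrix}1&0\\0&4\end{bmatrix},\qquad
\begin{bmatrix}2&\pm4\\ \pm4&20\end{bmatrix},\qquad
\begin{bmatrix}3&0\\0&36\end{bmatrix}.
\]
Their inverses have traces $\frac{45}{36}$, $\frac{33}{36}$ and $\frac{13}{36}$. Hence $\dgp{b_+}{\emptyset}=\frac13<\frac59=\dgp{b_+}{\{b_-\}}$.
\end{proof}

The proof of Lemma~\ref{lem} shows where the two metrics differ. When $Z=I$, the gain in $-\tr(W_S^{-1})$ is $\sum_i1/(x_i+x_i^2)$, which does decrease as $X$ grows. However, the change of coordinates that makes $Z=I$ distorts the trace. Bounding this distortion gives a correct replacement for the false claim. Earlier approximate versions \cite{cr,sk} involve the spectrum of the Gramian of the installed actuators or of the whole candidate set. The one below involves only $G_a$.

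\begin{theorem}\label{thm:repair}
Let $f(S)=-\tr(W_S^{-1})$, with every $W_S$ invertible. Suppose that $a\in V$ has $G_a\succ0$, and put $\kappa=\lambda_{\max}(G_a)/\lambda_{\min}(G_a)$. For $S\subseteq T\subseteq V\setminus\{a\}$,
\[
\dgp{a}{T}\le K\,\dgp{a}{S},\qquad K=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}.
\]
\end{theorem}

\begin{proof}
Let $N=G_a^{-1/2}$ have extreme eigenvalues $\alpha\le\beta$, so that $K=(\alpha+\beta)^2/(4\alpha\beta)$. For $U\subseteq V\setminus\{a\}$ put
\[
P=(NW_UN)^{-1},\qquad R=(NW_UN+I)^{-1},
\]
and $h(U)=\tr(NPNR)$. As $U$ grows, the positive definite matrices $NPN$ and $R$ decrease, because inversion reverses the semidefinite order \cite{hj}. So does the trace of their product, and $h(T)\le h(S)$. It therefore suffices to prove
\begin{equation}\label{eq:sandwich}
h(U)\le\dgp{a}{U}\le K\,h(U).
\end{equation}

Work in an orthonormal basis in which $P=\diag(p_i)$. Then $R=\diag(r_i)$ with $r_i=p_i/(1+p_i)$. From $W_U^{-1}=NPN$, $(W_U+G_a)^{-1}=NRN$ and $P-R=PR$ we get
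\[
\dgp{a}{U}=\sum_{i,j}N_{ij}^2\,p_ir_i,\qquad h(U)=\sum_{i,j}N_{ij}^2\,p_ir_j .
\]
Their difference is $\frac12\sum_{i,j}N_{ij}^2(p_i-p_j)(r_i-r_j)\ge0$, which gives the left half of \eqref{eq:sandwich}.

For the right half we use the standard argument for Kantorovich's inequality. Since $(N-\alpha I)(\beta I-N)\succeq0$,
\[
\sum_jN_{ij}^2=(N^2)_{ii}\le(\alpha+\beta)N_{ii}-\alpha\beta\le KN_{ii}^2,
\]
where the last step is $((\alpha+\beta)N_{ii}-2\alpha\beta)^2\ge0$. Thus $\dgp{a}{U}\le K\sum_iN_{ii}^2\,p_ir_i\le K\,h(U)$.
\end{proof}

\section{Illustrative Examples}
In the system of Theorem~\ref{thm:false}, the three determinants are $4$, $24$ and $108$. The first actuator multiplies the determinant by $6$ and the second by only $4.5$, in agreement with Theorem~\ref{thm:det}, although the second saves more energy.

The imbalance in energy can be arbitrarily large. Keep $A=-\frac12I_2$, and take $B_0=\diag(1,t)$ and $b_\pm=(t,\pm t^3)^\top$ with $t>0$. The values of $\tr(W_S^{-1})$ at $\emptyset$, $\{b_\pm\}$ and $V$ are
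\[
1+\frac1{t^2},\qquad\frac{1+2t^2+t^6}{t^2+t^4+t^6},\qquad\frac1{1+2t^2}+\frac1{t^2+2t^6}.
\]
As $t\to\infty$ they tend to $1$, $1$ and $0$, so the first gain tends to $0$ and the second to $1$.

For fixed $t$, now add a small nonzero skew-symmetric matrix to $A$. The system stays stable and the gains change arbitrarily little. The new $A$ has no real eigenvector, so each $b_\pm$ controls the system alone and $G_{b_\pm}\succ0$. Hence no universal constant can replace $K$ in Theorem~\ref{thm:repair}.

\section{Conclusion}
Normalizing the Gramian of the added actuator reduces submodularity of both the log determinant and the rank to the fact that eigenvalues increase with the matrix. This proves the two true parts of the main result of \cite{csl} at full strength. The part on the trace of the inverse is false as stated. For an added actuator with invertible Gramian, the same normalization recovers it up to a factor that grows as the square root of that Gramian's condition number.

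\end{document}
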